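# Locally Minimax Inference for Causal Mediation in Linear Models with Independent Hidden Confounders and Unspecified Light-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-Gaussian errors can identify natural effects despite unmeasured mediator–outcome confounding. We determine how precisely these effects can then be estimated. The model is linear, with treatment–mediator interaction, Gaussian confounding of unknown covariance, and independent non-Gaussian confounders whose number and signs are known. The laws of these confounders and of the two idiosyncratic errors are unspecified. At every law with exponential moments, finite error Fisher informations and non-Gaussian mediator noise, we obtain the exact local asymptotic minimax variance. One estimator, built from cumulants of slowly increasing order, attains it without knowing any density. The result follows from a general theorem for light-tailed overcomplete and noisy independent component models. When confounding is actually absent, protection against Gaussian confounding has a closed-form cost. For sufficiently non-Gaussian errors, the protected estimator remains asymptotically at least as precise as ordinary least squares.

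**Keywords:** causal mediation; natural effects; unmeasured confounding; overcomplete independent component analysis; local asymptotic minimax theory

## 1 Introduction

In a linear mediation model, natural effects are functions of the coefficients of two regressions. Kim (2026) showed how unspecified error densities can be used to estimate them more precisely than by ordinary least squares (OLS). That efficiency theory excludes mediator–outcome confounding. Once confounding is admitted, the article turns to the sensitivity curves of Imai, Keele and Yamamoto (2010) and claims efficiency only for the marginal regressions. We ask how much information about the natural effects the errors contain when confounders are present.

The usual sensitivity contours posit a hidden variable that enters both errors linearly. If this variable and the remaining errors are independent, rather than merely uncorrelated, two residuals mix three independent sources. Identification in such *overcomplete* models is well understood (Reiersøl, 1950; Kagan, Linnik and Rao, 1973). Non-Gaussianity reduces a causal slope to finitely many candidates (Hoyer et al., 2008; Salehkaleybar et al., 2020), and the sign of a single confounder selects one (Lewbel, Schennach and Zhang, 2024). Cumulant methods go back to Geary (1942); later work includes Bonhomme and Robin (2009), Erickson, Jiang and Whited (2014) and Nath and Yuan (2026).

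Efficiency is less well understood. It has been established for square, noiseless mixtures (Amari and Cardoso, 1997; Chen and Bickel, 2006; Lee and Mesters, 2024), and for errors-in-variables regression with Gaussian errors (Bickel and Ritov, 1987). Sieve likelihood methods are available under further regularity assumptions (Schennach and Hu, 2013). We know of no general attained bound when the sources outnumber the observed variables and all source laws are unspecified.

The obstacle is that the sources cannot be recovered from the data. Their nuisance scores are therefore conditional expectations that are not mutually orthogonal. Cumulant methods avoid these scores by treating source cumulants as free parameters. This could discard information, because an arbitrary sequence need not be the cumulant sequence of any distribution.

We show that nothing is discarded, and make three contributions. First, for light-tailed independent sources with non-Gaussian laws in the unknown directions, we obtain the exact local minimax variance under the regularity conditions of Section 2.2. The dimension and the number of sources are arbitrary. Second, one stacked estimator attains this variance and gives Wald intervals for natural effects with nonzero gradient. Third, the quantity $v_M-J_M^{-1}$, which measures the gain over OLS in Kim (2026), turns out to limit the information available against confounding.

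Using a growing number of moments is a classical route to efficiency (Chamberlain, 1987; Newey, 1988), as is regularizing the weight matrix (Carrasco and Florens, 2000). The new step is the matching lower bound. Section 2 states the results, Section 3 discusses their scope, and the Supplementary Material proves the general theorem.

## 2 Semiparametric estimation and inference

### 2.1 Model and natural-effect preliminaries

We observe $n$ independent copies of $(X,T,M,Y)$, with binary treatment $T$ and $p=P(T=1)$. The structural equations are
$$
\begin{aligned}
M&=\alpha_2+\beta_2T+\xi_2^\top X+\epsilon_M, &\epsilon_M&=S_1+\textstyle\sum_{j=3}^qS_j+N_M,\\
Y&=\alpha_3+\beta_3T+\gamma M+\eta TM+\xi_3^\top X+\epsilon_Y, &\epsilon_Y&=S_2+\textstyle\sum_{j=3}^q\omega_jS_j+N_Y .
\end{aligned}\tag{1}
$$
Here $q\ge2$. The variables $S_1,S_2$ are idiosyncratic errors, $S_3,\dots,S_q$ are hidden confounders, and $(N_M,N_Y)$ is Gaussian with an unknown, possibly singular, covariance.

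**Assumption 1 (Independent hidden causes).** The sources $S_1,\dots,S_q$ and the vector $(N_M,N_Y)$ are centered, mutually independent, independent of $W=(T,X^\top)^\top$, and unchanged by interventions on $T$ and $M$. The unknown ratios $\omega_3<\dots<\omega_q$ are nonzero. The number $q$ and the number of negative ratios are known.

Sign information is needed because a confounder can otherwise exchange roles with $S_1$. None is needed when $q=2$.

The errors cancel from the indirect contrasts and have mean zero in the direct contrasts. Hence the natural indirect, natural direct and total effects are
$$
\delta(t)=\beta_2(\gamma+\eta t),\qquad
\zeta(t)=\beta_3+\eta(\alpha_2+\beta_2t+\xi_2^\top EX),\qquad
\tau=\zeta(0)+\delta(1).
$$

We embed (1) in a model for a response $R\in\mathbb R^d$, $d\ge2$:
$$
R=\Pi\widetilde W+\eta TR_1e_2+\epsilon,\qquad \epsilon=A(b)S+N. \tag{2}
$$
Here $\widetilde W=(1,W^\top)^\top$, the $e_i$ are coordinate vectors, and $A(b)=(a_1,\dots,a_q)$. The variables $W,S_1,\dots,S_q,N$ are independent, the $S_j$ are centered, and $N$ is centered Gaussian. The finite-dimensional parameter is $\theta=(\Pi,\eta,b,\mu)$, with $\mu=EW$.

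For mediation, take $R=(M,Y)^\top$ and $\epsilon=(\epsilon_M,\gamma\epsilon_M+\epsilon_Y)^\top$. The columns are
$$
a_1=(1,\gamma)^\top,\qquad a_2=e_2,\qquad a_j=(1,\gamma+\omega_j)^\top\quad(j\ge3), \tag{3}
$$
and $b$ collects their unknown slopes.

The interaction, the covariates or $N$ may be omitted from (2), together with the corresponding terms below. This gives overcomplete and noisy independent component analysis. The columns $(1,b)^\top,e_1,e_2$, with $b\neq0$, give errors-in-variables regression with three unspecified laws.

### 2.2 Regularity conditions and the information bound

Write $\kappa_r$ for the $r$th cumulant and put $K_r(u)=\kappa_r(u^\top\epsilon)$, a homogeneous polynomial of degree $r$. Let
$$
\mathcal L_r(b)=\operatorname{span}\{(a_j^\top u)^r:1\le j\le q\}.
$$
When the model includes $N$, let $\mathcal L_2$ instead consist of all quadratic forms. Independence gives $K_r\in\mathcal L_r(b)$ for $r\ge2$. Let $Q_r(b)$ project onto the orthogonal complement of $\mathcal L_r(b)$, in a fixed inner product.

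**(R1) Model class.** The parameter set $\Theta$ is compact. Near $\Theta$, the matrix $A(b)$ is smooth, has rank $d$ and has pairwise nonparallel columns, and each $\dim\mathcal L_r(b)$ is constant. The set of lines spanned by the columns determines $b$. No direction $\dot b\ne0$ moves every column parallel to itself. The class $\mathcal P$ consists of all specifications of (2) with
$$
\theta\in\Theta,\qquad\|\operatorname{Var}N\|\le L,\qquad Ee^{|S_j|^{1/2}}\le L,\qquad Ee^{|W|^{1/2}}\le L .
$$

**(R2) Reference law.** At $P_0$, the parameter $\theta_0$ is interior and these inequalities are strict. The variables $W$ and $S_j$ have moment generating functions near zero, and $\operatorname{Var}W$ is nonsingular. The vector $\epsilon$ has a weakly differentiable density $f$, with $\mathbf s=-\nabla f/f$ square integrable. If the model includes the interaction, $\epsilon_1e_2^\top\mathbf s(\epsilon)$ is also square integrable.

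**(R3) Non-Gaussianity.** At $P_0$, every source whose column depends on $b$ is non-Gaussian. Constants count as Gaussian.

Quantities below are evaluated at $P_0$ unless stated otherwise. Let $\phi$ be the characteristic function of $\epsilon$, and define the Appell polynomials $H_r$ by
$$
\frac{e^{iu^\top\epsilon}}{\phi(u)}=\sum_{r\ge0}\frac{i^r}{r!}H_r(\epsilon;u). \tag{4}
$$
For $r\ge1$, $H_r$ is the influence function of $K_r$. Moving the columns with velocity $\dot A=(\dot a_1,\dots,\dot a_q)$ changes $K_r$ at the rate
$$
\dot K_r(u)=r\sum_j\kappa_r(S_j)(\dot a_j^\top u)(a_j^\top u)^{r-1}.
$$
Define
$$
\mathcal I(\dot A)=\min\bigl\{E\ell(\epsilon)^2:\ E\ell=0,\ \ Q_rE(\ell H_r)=Q_r\dot K_r\text{ for all }r\ge2\bigr\}, \tag{5}
$$
with value $\infty$ if there is no solution. Truncating the constraints at order $k$ gives a finite least-squares problem in moments of order at most $2k$. Its value increases to (5).

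For a direction $c=(\dot\Pi,\dot\eta,\dot b,\dot\mu)$, put
$$
D=\dot\Pi\widetilde W+\dot\eta TR_1e_2,\qquad m=ED,\qquad G=p\dot\eta\,e_2e_1^\top,
$$
so that $\bar D=E(D\mid\epsilon)=m+G\epsilon$. With $\dot A=\partial_bA[\dot b]+GA$, set
$$
I(c)=E\{\mathbf s^\top(D-\bar D)\}^2+m^\top(\operatorname{Var}\epsilon)^{-1}m+\dot\mu^\top(\operatorname{Var}W)^{-1}\dot\mu+\mathcal I(\dot A). \tag{6}
$$
The variance bound for a smooth scalar target $g(\theta)$ is
$$
V(g)=\sup_c\{2c^\top\nabla g(\theta_0)-I(c)\}.
$$
We compare it with the local asymptotic minimax risk
$$
\mathcal R(g)=\lim_{B\to\infty}\lim_{\varrho\downarrow0}\liminf_{n\to\infty}\ \inf_{\widehat g}\ \sup_{P\in\mathcal P:\ \|P-P_0\|_{\rm TV}\le\varrho}E_P\min\{n(\widehat g-g(\theta))^2,B\}.
$$
Total variation refers to the law of one observation, and the infimum is over all estimators.

### 2.3 The stacked cumulant system

Let $\epsilon_\theta=R-\Pi\widetilde W-\eta TR_1e_2$. The vector $\Psi_k(\theta,P)$ stacks four blocks:

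1. $E_PW-\mu$;
2. $E_P\epsilon_\theta$;
3. all covariances between a monomial in $W$ and a monomial in $\epsilon_\theta$, each of degree at most $k$;
4. the coefficients of $Q_r(b)K_r$ for $2\le r\le k$, with $K_r$ computed from $\epsilon_\theta$ under $P$.

It vanishes at the true parameter throughout $\mathcal P$. Each entry is a polynomial in moments of the data, with coefficients smooth in $\theta$. Let $\varphi_k$ be its delta-method influence function, $\Omega_k=\operatorname{Var}\varphi_k$ and $\Gamma_k=-\partial_\theta\Psi_k$.

Let $\mathbb P_n$ be the empirical law, and let $\widetilde\theta$ minimize $|\Psi_k(\theta,\mathbb P_n)|$ over $\Theta$. Evaluate $\widehat\Gamma$ and $\widehat\Omega$ at $(\widetilde\theta,\mathbb P_n)$. Put $\widehat\Lambda=(\widehat\Omega+\mathrm{Id}/\log n)^{-1}$ and
$$
\begin{aligned}
\widehat\theta&=\widetilde\theta+(\widehat\Gamma^\top\widehat\Lambda\widehat\Gamma)^{-1}\widehat\Gamma^\top\widehat\Lambda\,\Psi_k(\widetilde\theta,\mathbb P_n),\\
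\widehat V&=\nabla g(\widetilde\theta)^\top(\widehat\Gamma^\top\widehat\Lambda\widehat\Gamma)^{-1}\nabla g(\widetilde\theta).
\end{aligned}
$$
A generalized inverse is used if necessary. The order $k=k_n$ increases slowly, as specified in Section S4. It depends on the class $\mathcal P$ but not on $P_0$.

**Theorem 1 (Exact local minimax variance).** *Suppose (R1) and (R2) hold.*

*(i) $\mathcal R(g)\ge V(g)$.*

*(ii) If (R3) also holds, then $\mathcal R(g)=V(g)<\infty$, and $g(\widehat\theta)$ attains the bound. Specifically, for every sequence $P_n\in\mathcal P$ converging to $P_0$ in total variation, with parameters $\theta_n$, and every $B$,*
$$
\limsup_nE_{P_n}\min\{n(g(\widehat\theta)-g(\theta_n))^2,B\}\le V(g).
$$
*Under $P_0$, $\sqrt n\{g(\widehat\theta)-g(\theta_0)\}\Rightarrow N(0,V(g))$.*

*(iii) If (R3) holds and $\nabla g(\theta_0)\ne0$, then $\widehat V\le V(g)+o_p(1)$ along every such sequence. The interval $g(\widehat\theta)\pm z_{1-\alpha/2}(\widehat V/n)^{1/2}$ has asymptotic coverage at least $1-\alpha$ along the sequence.*

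The proof is in Sections S1–S4. A solution of (5) specifies only formal perturbations of the source cumulants. We show that the resulting series converge, and that they give perturbations of the source characteristic functions that are analytic on the whole real line. We have no control of their growth, so they need not correspond to measures. Adding a small band-limited noise to each source turns them into bounded scores, at an arbitrarily small cost in information.

### 2.4 Asymptotic precision relative to ignorability and OLS

**Assumption 2 (Reference mediation law).** At $P_0$, the covariates and sources have moment generating functions near zero, and $\operatorname{Var}W$ is nonsingular. The confounders $S_3,\dots,S_q$ are non-Gaussian and may be discrete. For $j=1,2$, the error $S_j$ has variance $v_j$, location score $s_j$ and finite Fisher information $J_j$.

Fix any $\Theta$ and $L$, compatible with Assumption 1, for which $P_0$ is interior. Define
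$$
I_\gamma=\min\{\mathcal I(\dot A):\ \dot a_1=e_2,\ \dot a_2=0,\ \dot a_j\in\mathbb Re_2\text{ for }j\ge3\}.
$$
Let $V^\circ(g)$ be the bound computed from the first three terms of (6), with $\dot\gamma=-p\dot\eta$. Those three terms do not involve the latent decomposition of the residual law.

**Theorem 2 (Natural effects under hidden confounding).** *Under Assumptions 1 and 2,*
$$
0\le I_\gamma\le J_2(v_1-J_1^{-1}). \tag{7}
$$
*If $S_1$ is non-Gaussian, then $I_\gamma>0$, the conclusions of Theorem 1 hold, and*
$$
\mathcal R(g)=V^\circ(g)+\frac{\beta_2^2}{I_\gamma}\quad\text{for }g\in\{\delta(0),\delta(1),\zeta(0),\zeta(1)\},\qquad \mathcal R(\tau)=V^\circ(\tau). \tag{8}
$$
*If $S_1$ is Gaussian and $\beta_2\ne0$, the four natural effects have $\mathcal R(g)=\infty$.*

*Proof.* The columns (3) satisfy (R1). Their powers of degree $r$ span a space of dimension $\min(q,r+1)$, and the known signs label the lines. The score $\mathbf s$ is the conditional expectation of $(a_1,a_2)^{-\top}(s_1,s_2)^\top$ given $\epsilon$. In particular, $e_2^\top\mathbf s=E(s_2\mid\epsilon)$. Since $S_2$ is independent of $\epsilon_1$, (R2) follows.

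Integration by parts shows that $E(S_js_2\mid\epsilon)$ satisfies the constraints in (5) when only column $j\ne2$ moves, with velocity $e_2$. Thus $\mathcal I$ is a finite quadratic form in the slopes. Also,
$$
E(s_1s_2e^{iu^\top\epsilon})=-(a_1^\top u)(a_2^\top u)\phi(u),
$$
so $s_1s_2$ perturbs only the unrestricted second cumulant. Hence
$$
\ell=E\{(S_1-s_1/J_1)s_2\mid\epsilon\} \tag{9}
$$
is feasible for $I_\gamma$. Jensen's inequality and $E(S_1s_1)=1$ give (7). For non-Gaussian $S_1$, positivity follows from Lemma S2.

Replace each slope velocity $\dot b_j$ by the coordinate $\dot b_j+p\dot\eta$. The last term of (6) depends only on these coordinates, and the first three terms do not involve them. With $(\Pi,\eta,\mu)$ fixed, $\beta_3+\gamma\beta_2$ is fixed. The derivatives of $\delta(t),\zeta(t),\tau$ with respect to $\gamma$ are therefore $\beta_2,-\beta_2,0$. Maximizing separately over the two blocks gives (8). If $S_1$ is Gaussian, (7) gives $I_\gamma=0$, and Theorem 1(i) applies. ∎

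The ceiling (7) is attained in the unconfounded model of Kim (2026). Write $V_{\rm semi}$ and $V_{\rm OLS}$ for the efficient and OLS variances in that model. Both assume that confounding is known to be absent.

**Proposition 1 (The cost of allowing confounding).** *Suppose Assumptions 1 and 2 hold, $S_1$ is non-Gaussian, and $N=0$ at $P_0$.*

*(i) If $q=2$, equality holds in (7), and each of the four natural effects satisfies*
$$
\mathcal R(g)=V_{\rm semi}(g)+\frac{\beta_2^2}{v_1J_2(v_1J_1-1)}. \tag{10}
$$
*Moreover, $\mathcal R(g)\le V_{\rm OLS}(g)$ whenever $(v_1J_1-1)(v_2J_2-1)\ge1$.*

*(ii) Let $q=3$, $\epsilon_M=S_1+\lambda C$ and $\epsilon_Y=S_2+C$, where the confounder has a fixed law with $EC^3=0$. Then*
$$
\liminf_{\lambda\to0,\ \lambda\ne0}I_\gamma\ge\frac{v_1-J_1^{-1}}{\operatorname{Var}\epsilon_Y}.
$$

*Proof.* Let $h_j$ and $\widetilde h_j$ be the univariate Appell polynomials of $S_1$ and $S_2$. Their generating functions give
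$$
Eh_j=1\{j=0\},\qquad E(s_1h_j)=1\{j=1\},\qquad E(S_1h_j)=\kappa_{j+1}(S_1).
$$
Polynomials are dense in $L^2$ under exponential moments. Thus $\{h_j:j\ge2\}$ spans a dense subspace of $\{1,s_1\}^\perp$.

(i) In the coordinates $(S_1,S_2)$, the constraints prescribe the inner products with $h_j\widetilde h_k$ for $j,k\ge1$ and $j+k\ge3$. The feasible function (9) belongs to their closed span, so it has minimum norm. This proves equality in (7).

Let $\dot m_M$ and $\dot m_Y$ be the derivatives of the two structural regression functions in direction $c$. The first two terms of (6) equal
$$
J_1\operatorname{Var}\dot m_M+J_2\{\operatorname{Var}\dot m_Y-v_1(\dot\gamma+p\dot\eta)^2\}+\frac{(E\dot m_M)^2}{v_1}+\frac{(E\dot m_Y)^2}{v_2}.
$$
Without the subtracted term, this is the regression information in Kim (2026, Section S3). Therefore $V_{\rm semi}=V^\circ+\beta_2^2/(v_1J_2)$, and (10) follows.

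Proposition 2 of that article expresses $V_{\rm OLS}-V_{\rm semi}$ as two nonnegative quadratic forms. Apply Cauchy–Schwarz to the outcome form, using the regressor combination $M-\beta_2T-\xi_2^\top X$. This combination has variance $v_1$ and effect derivative $\pm\beta_2$. Hence $V_{\rm OLS}-V_{\rm semi}\ge(v_2-J_2^{-1})\beta_2^2/v_1$. Comparison with (10) proves the last claim.

(ii) Use the coordinates $(\epsilon_M,\epsilon_Y)$, with confounder column $(\lambda,1)^\top$. Let $\ell$ and the nuisance velocity $\dot\lambda$ attain $I_\gamma$. Let $d_{jk}$ be the inner product of $\ell$ with the influence function of the joint cumulant of order $(j,k)$. By (7), each $d_{jk}$ stays bounded as $\lambda\to0$.

For $j,k\ge1$ and $r=j+k\ge3$, the constraints read
$$
d_{jk}=1\{k=1\}\kappa_r(S_1)+x_r\lambda^j+j\lambda^{j-1}\dot\lambda\,\kappa_r(C)
$$
for some numbers $x_r$. Eliminating $x_r$ gives, for $j\ge2$,
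$$
d_{jk}-\lambda^{j-1}d_{1,r-1}=1\{k=1\}\kappa_r(S_1)+(j-1)\lambda^{j-1}\dot\lambda\,\kappa_r(C).
$$
Taking $j=2$ and an order with $\kappa_r(C)\neq0$ shows that $\lambda\dot\lambda$ is bounded. Since $\kappa_3(C)=0$, it follows that $d_{j1}\to\kappa_{j+1}(S_1)$ for every $j\ge2$.

The Gram matrices of the corresponding influence functions converge to those of $h_j(S_1)\epsilon_Y$. For any finite combination $h$ of these $h_j$, Cauchy–Schwarz yields
$$
\liminf I_\gamma\ge\frac{\{E(S_1h)\}^2}{Eh^2\,\operatorname{Var}\epsilon_Y}.
$$
Let $h$ approach $S_1-s_1/J_1$. ∎

For the symmetric bimodal error in Kim's simulations, $v_1J_1$ is approximately 15. At an unconfounded law, allowing Gaussian confounding then inflates the component $\beta_2^2/(v_1J_2)$ by about 7% and leaves the rest of the variance unchanged. Part (ii) shows that the ceiling is also approached with an unspecified confounder, when $S_2$ is Gaussian and an unskewed $C$ has small variance and small loading $\lambda$.

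## 3 Discussion

Under independent hidden causes and the stated conditions, error shape identifies the natural effects and determines their best attainable precision. The whole cost of the latent structure is the term $\beta_2^2/I_\gamma$. In the larger class (2), no likelihood, kernel or characteristic-function procedure can improve on cumulants of increasing order in local minimax risk.

The lower bound uses regular submodels through laws approaching $P_0$. Under (R1)–(R3), it therefore identifies $V(g)$ as the upper limit of the classical tangent-space variance bounds as $P\to P_0$. We do not claim that the tangent-space bound at $P_0$ itself always equals $V(g)$. Where it is smaller, it cannot be attained locally uniformly.

The results are asymptotic, and we have not studied finite-sample performance or a practical choice of $k$. Independence of the hidden causes is stronger than the moment restrictions of a sensitivity analysis. Heavy-tailed reference laws are not covered. The attainment result also excludes an overspecified number of non-Gaussian confounders, and the Wald statement excludes the joint-zero point of an indirect effect.

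## Supplementary Material

### S1 Information and identification calculations

**Lemma S1.** *Under (R1) and (R2), at $(\theta_0,P_0)$,*
$$
I(c)=\sup_k\sup_x\{2x^\top\Gamma_kc-x^\top\Omega_kx\}.
$$
*When (5) is finite, its minimizer is orthogonal to $\epsilon$, and adding a linear function of $\epsilon$ preserves its constraints.*

*Proof.* The influence functions of the four blocks are $W-\mu$, $\epsilon$, products of centered monomials in $W$ and in $\epsilon$, and the coefficients of $Q_rH_r$. Independence makes the blocks orthogonal, except possibly the second and fourth. For these, note that
$$
E(\epsilon_le^{iu^\top\epsilon})/\phi(u)=-i\,\partial_l\log\phi(u).
$$
For $r\ge2$, the term of degree $r$ lies in $\mathcal L_r$, up to the factor $i^r$. Thus $Q_rE(\epsilon_lH_r)=0$, and the supremum splits into four parts.

The first two blocks of $\Gamma_kc$ are $\dot\mu$ and $m$. They give the two mean terms in (6).

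The field $D-\bar D$ has zero divergence in $\epsilon$. By integration by parts, the third block of $\Gamma_kc$ consists of the inner products of its influence functions with $\mathbf s^\top(D-\bar D)$. This variable has conditional mean zero given $W$ and given $\epsilon$. By density of polynomials, it belongs to the closed span of those influence functions. This gives the first term in (6).

The first-order change in any moment of $\epsilon-hD$ depends on $D$ only through $\bar D$. It thus equals the change for $(\mathrm{Id}-hG)\epsilon-hm$. Differentiating the identity
$$
Q_r(b)\sum_j\kappa_r(S_j)\{a_j(b)^\top u\}^r=0
$$
gives the contribution of $\dot b$. Together, these show that the fourth block of $\Gamma_kc$ is $Q_r\dot K_r$, with $\dot A=\partial_bA[\dot b]+GA$.

By the Riesz representation theorem, the fourth supremum equals (5). The minimizer lies in the closed span of the coefficients of $Q_rH_r$. The final assertions follow from the orthogonality already proved. ∎

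We use Marcinkiewicz's (1939) theorem: a characteristic function that is the exponential of a polynomial is Gaussian. Consequently, a non-Gaussian law with exponential moments has infinitely many nonzero cumulants.

**Lemma S2.** *Suppose (R1) and (R2) hold. If $\mathcal I(\dot A)=0$ and $S_j$ is non-Gaussian, then $\dot a_j$ is parallel to $a_j$. If (R3) also holds, then $I(c)>0$ for $c\ne0$, and $\theta_0$ is the only common zero in $\Theta$ of all $\Psi_k(\cdot,P_0)$.*

*Proof.* We use the classical elimination of ridge functions (Kagan, Linnik and Rao, 1973). If $\mathcal I(\dot A)=0$, then $\dot K_r\in\mathcal L_r$ for all $r\ge2$. For $l\ne j$, choose $z_l$ with $z_l^\top a_l=0$ and $z_l^\top a_j=1$. For $z\perp a_j$, apply
$$
(z^\top\nabla)\prod_{l\ne j}(z_l^\top\nabla)^2 .
$$
For $r\ge3$, this operator annihilates $\mathcal L_r$ and every summand of $\dot K_r$ except the $j$th. Hence $\kappa_r(S_j)z^\top\dot a_j=0$ for all $r\ge2q-1$. This proves the first claim.

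Suppose $I(c)=0$. Then $\dot\mu=0$, $m=0$ and $\mathbf s^\top(D-\bar D)=0$. Multiply the last equation by $\epsilon_1\epsilon_2$ and integrate by parts given $W$. The result is $\dot\eta(T-p)\operatorname{Var}\epsilon_1=0$, so $\dot\eta=0$. Multiplication by $\epsilon$ similarly gives $\dot\Pi\widetilde W=m=0$, so $\dot\Pi=0$. The first claim, (R3) and (R1) now give $\dot b=0$.

Suppose all $\Psi_k(\theta,P_0)$ vanish. Then $\mu=\mu_0$, $E(\epsilon_\theta\mid W)=0$, and the conditional second moments are constant. The conditional covariance of the first two coordinates is
$$
\operatorname{Cov}(\epsilon_1,\epsilon_2)+(\eta_0-\eta)T\operatorname{Var}\epsilon_1 .
$$
Thus $\eta=\eta_0$, and then $\Pi=\Pi_0$.

It follows that $K_r\in\mathcal L_r(b)$ for all $r\ge3$. Suppose $a_j(b_0)$ is parallel to no column of $A(b)$. Applying one directional derivative for each of the other $2q-1$ columns of $A(b_0)$ and $A(b)$ gives $\kappa_r(S_j)=0$ for all large $r$. By (R3), this is impossible for a column that depends on $b$. Constant columns are common to both matrices. The two sets of lines therefore agree, and $b=b_0$. ∎

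### S2 Continuation of cumulant perturbations

Let $\phi_j$ and $\phi_{-j}$ be the characteristic functions of $S_j$ and of $\epsilon-a_jS_j$. They may have real zeros.

**Lemma S3.** *Suppose (R1) and (R2) hold. Let $\ell\in L^2$ satisfy the constraints in (5), and put $m=E(\ell\epsilon)$. There are a real symmetric matrix $\dot\Sigma$ and real-analytic functions $\chi_j:\mathbb R\to\mathbb C$ such that, for all real $u$,*
$$
E(\ell e^{iu^\top\epsilon})=\Bigl(iu^\top m-\tfrac12u^\top\dot\Sigma u\Bigr)\phi(u)+\sum_j\bigl\{(\dot a_j^\top u)\phi_j'(a_j^\top u)+\chi_j(a_j^\top u)\bigr\}\phi_{-j}(u). \tag{S1}
$$
*They satisfy $\chi_j(0)=\chi_j'(0)=0$ and $\chi_j(-x)=\overline{\chi_j(x)}$. If the model omits $N$, then $\dot\Sigma=0$.*

*Proof.* Rescale the sources so that $|a_j|=1$. If the model includes $N$, define $u^\top\dot\Sigma u=E(\ell H_2)-\dot K_2$. Let $F(u)$ be the left side of (S1) minus all terms on the right except those containing $\chi_j$. By Cauchy–Schwarz and the exponential moments, $F$, $\phi$ and all the factors in (S1) other than the $\chi_j$ are holomorphic on a tube $|\operatorname{Im}u|<y_0$.

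By (4) and the constraints, there are real numbers $x_{jr}$ for which, as formal power series,
$$
\frac{F(u)}{\phi(u)}=\sum_j\psi_j(a_j^\top u),\qquad \psi_j(z)=\sum_{r\ge2}x_{jr}\frac{(iz)^r}{r!}. \tag{S2}
$$

*Convergence.* Put $c_{jl}=a_j^\top a_l$. Since the columns are nonparallel, there is $c_*\in(0,1)$ with $|c_{jl}|\le c_*$ for $j\neq l$. Setting $u=za_j$ in (S2) gives
$$
\psi_j(z)=\frac{F(za_j)}{\phi(za_j)}-\sum_{l\ne j}\psi_l(c_{jl}z). \tag{S3}
$$
At order $r$, this is a linear system for the coefficients of the $\psi_j$. Its matrix $(c_{jl}^r)$ tends to the identity. Its right side grows at most geometrically, because $F/\phi$ is analytic near zero. Hence every $\psi_j$ has a positive radius of convergence.

*Continuation.* Decrease $y_0$ so that all the series converge on the square $|\operatorname{Re}z|,|\operatorname{Im}z|<y_0$. Suppose the $\psi_j$ are meromorphic on the rectangle $|\operatorname{Re}z|<x$, $|\operatorname{Im}z|<y_0$. Then (S3) extends them meromorphically to the rectangle with $x$ replaced by $x/c_*$. Iteration extends them to the whole strip. Set $\chi_j=\psi_j\phi_j$. By the identity theorem,
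$$
F(u)=\sum_j\chi_j(a_j^\top u)\phi_{-j}(u) \tag{S4}
$$
holds between meromorphic functions on the tube.

*Absence of real poles.* Fix $j$ and $x_0\in\mathbb R$. Each $a_l^\top u$ with $l\ne j$ is nonconstant on the real hyperplane $a_j^\top u=x_0$. Choose $u_0$ on that hyperplane so that every such $a_l^\top u_0$ avoids the countably many zeros of $\phi_l$ and poles of $\chi_l$. Near $u_0$, all summands in (S4) except possibly the $j$th are holomorphic, and $\phi_{-j}(u_0)\ne0$. Solving (S4) along $u_0+za_j$ shows that $\chi_j$ is holomorphic at $x_0$.

The symmetry and the values at zero follow from (S2). ∎

### S3 Least favorable submodels and proof of Theorem 1(i)

Fix $c$ with $I(c)<\infty$. Let $\ell$ be the minimizer in (5) plus $m^\top(\operatorname{Var}\epsilon)^{-1}\epsilon$. By Lemma S1, $E(\ell\epsilon)=m$, and $E\ell^2$ is the sum of the second and fourth terms of (6). Take $\chi_j$ and $\dot\Sigma$ from Lemma S3.

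**Band-limited smoothing.** A compactly supported function is Gevrey of order $3/2$ if its $r$th derivative is bounded by $C^{r+1}(r!)^{3/2}$ for all $r$. Nonzero real even functions of this kind exist. The class is closed under convolution and under multiplication by real-analytic functions. Its Fourier transforms are $O(e^{-c'|x|^{2/3}})$ for some $c'>0$ (Rodino, 1993, Chapter 1).

Squaring and normalizing such a transform gives an even density $f_\circ$ whose characteristic function $\phi_\circ$ is compactly supported and Gevrey of order $3/2$. Also let $f_*(x)\propto\exp\{-(1+x^2)^{1/4}\}$. This density satisfies
$$
e^{-|y|^{1/2}}\le\frac{f_*(x-y)}{f_*(x)}\le e^{|y|^{1/2}},\qquad |f_*'|\le f_* . \tag{S5}
$$

For small $\nu>0$, let $Z_1,\dots,Z_q$ be new independent variables, with $Z_j/\nu$ having density $f_\circ*f_*$. Replace $S_j$ by $S_j+Z_j$, with density $\widetilde f_j$. If the model includes $N$, add independent Gaussian noise to it, giving covariance $\widetilde\Sigma=\operatorname{Var}N+\nu^2\mathrm{Id}$.

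The new residual is $\widetilde\epsilon=\epsilon+\Delta$, where $\Delta$ is independent of $(W,\epsilon)$ and has $L^2$ norm $O(\nu)$. The resulting law $\widetilde P_\nu$ still has parameter $\theta_0$. It converges to $P_0$ in total variation because $\epsilon$ has a density. It is interior to $\mathcal P$ for small $\nu$, because $Ee^{|Z_j|^{1/2}}\to1$.

**Bounded source scores.** Let $\lambda_j$ be the inverse Fourier transform of $\chi_j(x)\phi_\circ(\nu x)$. It is real and is $O(e^{-c'|x|^{2/3}})$, with constants depending on $\nu$. Put $f_{*,\nu}(x)=f_*(x/\nu)/\nu$. By (S5), for each fixed $\nu$ there are positive constants with
$$
|\lambda_j*f_{*,\nu}|\le C_\nu f_{*,\nu},\qquad \widetilde f_j\ge c_\nu f_{*,\nu}.
$$
Therefore $w_j=(\lambda_j*f_{*,\nu})/\widetilde f_j$ is bounded. The same inequalities and (S5) bound $w_j'$ and $\widetilde f_j'/\widetilde f_j$.

The Fourier transform of $w_j\widetilde f_j$ is $\chi_j(x)Ee^{ixZ_j}$. Since $\chi_j(0)=\chi_j'(0)=0$, the function $\widetilde f_j(1+hw_j)$ is a centered density for small $|h|$.

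By truncation and a linear correction, also choose a bounded $w_0(W)$ with
$$
Ew_0=0,\qquad E(w_0W)=\dot\mu,\qquad Ew_0^2\le\dot\mu^\top(\operatorname{Var}W)^{-1}\dot\mu+\nu .
$$

**The submodel.** Define a path through $\widetilde P_\nu$ with:

- parameter $\theta_0+hc$;
- source densities $\widetilde f_j(1+hw_j)$;
- covariate law tilted by $1+hw_0$;
- Gaussian covariance $\widetilde\Sigma+h(\dot\Sigma-G\widetilde\Sigma-\widetilde\Sigma G^\top)$, if the model includes $N$.

It lies in $\mathcal P$ for small $|h|$.

To check regularity, select $d$ linearly independent columns, and augment the data by the other sources and the Gaussian vector. The augmented density is positive and continuously differentiable in $h$. Its logarithmic derivative is bounded by a polynomial in $W$ and the latent variables. Its Fisher information is thus finite and continuous, by dominated convergence. These properties imply differentiability in quadratic mean (van der Vaart, 1998, Lemma 7.6). That property is preserved when variables are discarded (Le Cam and Yang, 1988).

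**Its observed score.** Let $\widetilde\epsilon_h$ be the true residual along the path. The residual computed at $\theta_0$ is, to first order,
$$
(\mathrm{Id}+hG)\widetilde\epsilon_h+hm+hD^\circ,\qquad D^\circ=D-\bar D+\dot\eta(T-p)\Delta_1e_2 .
$$
For the vector $(\mathrm{Id}+hG)\widetilde\epsilon_h+hm$, the columns, Gaussian covariance and mean have velocities $\dot A$, $\dot\Sigma$ and $m$. The $j$th source characteristic function has velocity $\chi_j(x)Ee^{ixZ_j}$. By the product rule and (S1), the characteristic function of this vector has derivative
$$
E(\ell e^{iu^\top\epsilon})\,Ee^{iu^\top\Delta}+\phi(u)\,E(iu^\top\dot AZ\,e^{iu^\top\Delta})
=E\bigl[\{\ell(\epsilon)+\mathbf s(\epsilon)^\top\dot AZ\}e^{iu^\top\widetilde\epsilon}\bigr].
$$
The remaining displacement $D^\circ$ has zero divergence in $\epsilon$. Integration by parts, given $W$ and the added noises, turns its contribution into $\mathbf s^\top D^\circ$. Joint Fourier transforms determine the score, which is consequently
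$$
E\bigl\{w_0(W)+\mathbf s(\epsilon)^\top D^\circ+\ell(\epsilon)+\mathbf s(\epsilon)^\top\dot AZ\ \big|\ W,\widetilde\epsilon\bigr\}.
$$

The terms containing $Z$ or $\Delta$ have $L^2$ norm $O(\nu)$. The other terms, $w_0$, $\mathbf s^\top(D-\bar D)$ and $\ell$, are orthogonal. By Jensen's inequality, the observed information is at most a positive number $I_\nu=I(c)+O(\nu)$. This bound does not involve the possibly large constants $C_\nu$.

**Conclusion.** We apply the Hájek–Le Cam theorem (van der Vaart, 1998, Theorem 8.11). For a path that is differentiable in quadratic mean, with information at most $I_\nu$ and target derivative $\dot g$, the local asymptotic minimax risk under our loss is at least
$$
E\min(\dot g^2U^2/I_\nu,B),\qquad U\sim N(0,1).
$$
Every neighborhood of $P_0$ contains a segment of our path around $h=0$ once $\nu$ is small. Letting $\nu\to0$ and then $B\to\infty$ gives
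$$
\mathcal R(g)\ge2c^\top\nabla g(\theta_0)-I(c),
$$
where we used $x^2/y\ge2x-y$ for $y>0$. Taking the supremum over $c$ proves part (i). ∎

### S4 Attainment and proof of Theorem 1(ii)–(iii)

**Choice of order.** Moments of each fixed order are uniformly bounded on $\mathcal P$. Chebyshev's inequality and Taylor expansion of polynomials therefore give constants $C_k$, depending only on $k$ and $\mathcal P$, with the following properties for all $n$ and $P\in\mathcal P$.

First, $\Psi_k$, $\Omega_k$, their first two derivatives in $\theta$, and $E|\varphi_k|^4$ are bounded by $C_k$. Second, with probability at least $1-1/k$, the sample versions of $\Psi_k$, $\Omega_k$ and those derivatives are uniformly within $C_kn^{-1/2}$ of their population values. On the same event,
$$
|\Psi_k(\theta_P,\mathbb P_n)-\mathbb P_n\varphi_k|\le C_k/n,
$$
where $\theta_P$ is the true parameter.

Choose $k_n\to\infty$ with $C_{k_n}\le\log n$ for large $n$. Below, $\widetilde O_p$ suppresses a fixed power of $\log n$. Fix a sequence $P_n\to P_0$ in total variation. By uniform integrability, all moments converge.

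**The pilot.** By Lemmas S1 and S2, the decreasing kernels of $\Gamma_k$ at $P_0$ have zero intersection. Hence $\Gamma_{k_0}$ has full column rank for some $k_0$. By Lemma S2 and compactness, we may increase $k_0$ so that $\theta_0$ is the only zero of $\Psi_{k_0}(\cdot,P_0)$.

The maps $\Psi_{k_0}(\cdot,P_n)$ converge in $C^1$ and vanish at $\theta_n$. Thus $\theta_n\to\theta_0$, and for some $c_0>0$ and all large $n$,
$$
|\Psi_{k_0}(\theta,P_n)|\ge c_0|\theta-\theta_n|\qquad(\theta\in\Theta).
$$
The definition of the pilot gives $|\Psi_{k_n}(\widetilde\theta,\mathbb P_n)|\le|\Psi_{k_n}(\theta_n,\mathbb P_n)|=\widetilde O_p(n^{-1/2})$. Therefore $\widetilde\theta-\theta_n=\widetilde O_p(n^{-1/2})$.

**The variance.** Let $\Gamma,\Omega,\Lambda$ be the population matrices at $(k_n,\theta_n,P_n)$. Put
$$
I_n(c)=c^\top\Gamma^\top\Lambda\Gamma c=\sup_x\{2x^\top\Gamma c-x^\top\Omega x-|x|^2/\log n\}.
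$$
Using a fixed, finitely supported $x$ and then Lemma S1 shows that
$$
\liminf_nI_n(c_n)\ge I(c)\qquad\text{whenever }c_n\to c. \tag{S6}
$$
By Lemma S2 and compactness of the unit sphere, the forms $I_n$ are eventually uniformly positive definite.

Write $d_n=\nabla g(\theta_n)$ and $V_n=d_n^\top(\Gamma^\top\Lambda\Gamma)^{-1}d_n$. Then $V_n=\max_c\{2c^\top d_n-I_n(c)\}$, and the maximizers are bounded. Applying (S6) along convergent subsequences gives
$$
\limsup_nV_n\le V(g). \tag{S7}
$$
For the constant sequence $P_n=P_0$, we have $I_n\le I$. Hence $V(g)\le V_n<\infty$ for large $n$.

**The expansion.** Let $\Xi=(\Gamma^\top\Lambda\Gamma)^{-1}\Gamma^\top\Lambda$. All matrix norms involved are bounded by powers of $\log n$. Each estimated matrix is within $\widetilde O_p(n^{-1/2})$ of its population counterpart. Taylor's theorem gives
$$
\Psi_{k_n}(\widetilde\theta,\mathbb P_n)=\mathbb P_n\varphi_{k_n}-\widehat\Gamma(\widetilde\theta-\theta_n)+\widetilde O_p(n^{-1}).
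$$
The pilot error cancels in the definition of $\widehat\theta$. Thus
$$
g(\widehat\theta)-g(\theta_n)=\mathbb P_n(d_n^\top\Xi\varphi_{k_n})+\widetilde O_p(n^{-1}),\qquad \widehat V=V_n+\widetilde O_p(n^{-1/2}).
$$

The summands are centered, and their fourth moments are bounded by powers of $\log n$. Their variance $\sigma_n^2$ is at most $V_n$, because $\Omega\preceq\Lambda^{-1}$. By Lyapunov's theorem and (S7), every subsequential limit of $\sqrt n\{g(\widehat\theta)-g(\theta_n)\}$ is centered normal with variance at most $V(g)$. This proves the risk inequality. It holds along every sequence $P_n\to P_0$, so a diagonal argument gives $\mathcal R(g)\le V(g)$.

Under $P_0$, take $x=\Xi^\top d_n$ in Lemma S1. Since $\Xi\Gamma=\mathrm{Id}$, we obtain $I(c)\ge2c^\top d_n-\sigma_n^2$ for every $c$. Hence $\sigma_n^2\ge V(g)$, and $\sigma_n^2\to V(g)$. This completes part (ii).

Finally, if $\nabla g(\theta_0)\ne0$, then $V_n$ is bounded below by a negative power of $\log n$. So $\widehat V/V_n\to1$ in probability, and the remainder stays negligible after studentization. Every subsequential limit of the studentized statistic is centered normal with variance at most one. Together with (S7), this proves part (iii). ∎
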